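# The sample size required for uniformly safe order restricted tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A test for an order restriction is called safe if its probability of a Type III error vanishes asymptotically at each fixed parameter value outside the alternative cone. This paper asks how many observations are needed when safety must hold uniformly. A test is called $t$-safe if it keeps its level at every mean whose angle $\psi$ with the cone satisfies $\cot^2\psi\le t$. For the positive orthant and $d\ge2$ independent normal coordinates with known variances, we determine, up to constants, the smallest sample size at which a $t$-safe test detects every standardized effect of unit length. As $t$ crosses $d^{-1/2}$, $d^{-1/8}$ and $1$, its order is successively
$$\sqrt d,\qquad d^{2/3}t^{1/3},\qquad \frac{dt^3}{\log^3(e+dt^8)},\qquad \frac{dt}{\log^3 d}.$$
For $d^{-1/2}\ll t\ll d^{-1/8}$ we find the exact constant, which is attained by a modified skewness statistic. The existing safe test, built from two likelihood ratio statistics, needs order $\sqrt d+dt$ under its best calibration. For the simple and umbrella orders with equal group sizes and fixed $t>0$, by contrast, the recalibrated test is rate optimal. The required sample size is then of order $\sqrt d$, the same as for the unrestricted chi-square test.

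## 1 Introduction

Order restricted inference (ORI) uses prior information on the signs or the ordering of parameters to gain power; see Barlow et al. (1972) and Silvapulle and Sen (2005). In a Type A Problem one tests
$$H_0:\theta\in\mathcal L\quad\text{versus}\quad H_1:\theta\in\mathcal C\setminus\mathcal L,$$
where $\mathcal L$ is a subspace of a closed convex cone $\mathcal C$. In a Type B Problem one tests $\theta\in\mathcal C$ against its complement. Rejecting $H_0$ in favor of $H_1$ when $\theta\notin\mathcal C$ is a Type III error. Davidov (2026) calls a test *safe* if the probability of this error tends to zero at each fixed $\theta\notin\mathcal C$ as the sample size $n$ grows. He constructs a safe test by rejecting only when the Type A test rejects and the Type B test does not. The second condition is the *certificate of validity*.

This guarantee is pointwise, and the dimension is held fixed. Yet it is in high dimensions that order restrictions help most and, as Davidov observes, that Type III errors are most worrying. We therefore ask: *how large must the sample be for a test to be both powerful and uniformly safe, and does the advantage of ORI survive?* We answer this for normal data with known covariance. For the orthant with independent coordinates the answer is complete up to constants and has four regimes. We also treat the simple, umbrella and tree orders.

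The closest earlier results concern the two problems separately. Wei et al. (2019) studied minimax radii for Type A Problems. In dimension $d$, their results show that the likelihood ratio test detects unit effects with $n$ of order $\sqrt d$ for the orthant and $\sqrt{\log d}$ for the simple order. Han et al. (2022) analyzed its nonuniform power. For the Type B Problem on the orthant, Blanchard et al. (2018), building on Juditsky and Nemirovski (2002), placed the squared separation distance between $d/(n\log^3d)$ and $d/n$. Other ways of guarding against effects in the wrong direction were proposed by Sasabuchi (1980), Berger (1989), Follmann (1996), and Tamhane and Logan (2004).

Our formulation is related to tolerant testing, in which a point null is enlarged to a ball (Ingster 2001, Canonne et al. 2022, Kania et al. 2025). A range of free tolerance followed by an intermediate regime occurs there too. Here the enlarged null is a nonconvex cone, and the rates and optimal statistics are different. Our lower bounds use moment matching, as in Lepski et al. (1999), Cai and Low (2011) and Blanchard et al. (2018). Our tests use unbiased estimators of entire functions (Stefanski 1989). Trigonometric statistics play a similar role in Carpentier and Verzelen (2019). To our knowledge, the angular problem studied here has not been considered before.

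Section 2 defines uniform safety and evaluates the existing safe test. Section 3 gives optimal tests for the orthant. Section 4 treats other orders, and Section 5 concludes. Proofs are given in Appendix A.

## 2 Uniform safety and the distance tests

After standardizing and projecting out $\mathcal L$, we observe
$$X\sim\mathcal N_d(\mu,I),\qquad \mu=\sqrt n\,\theta,\qquad d\ge2.$$
The null is $\mu=0$, and $\mathcal C\ne\{0\}$ is a closed convex cone in $\mathbb R^d$. Let $\Pi$ denote projection onto $\mathcal C$, and put
$$p=\|\Pi\mu\|,\qquad q=\operatorname{dist}(\mu,\mathcal C).$$
By Moreau's decomposition, $p^2+q^2=\|\mu\|^2$.

Power functions are continuous, so a test with high power on the boundary of $\mathcal C$ also rejects just outside it. Uniform safety therefore requires a margin, and we measure it by an angle. For $t\ge0$ let
$$\mathcal W_t=\{\mu:\ p^2\le t\,q^2\}.$$
If $t=\cot^2\psi$, this set consists of the origin and all means at an angle of at least $\psi$ from $\mathcal C$. The set $\mathcal W_0$ is the polar cone. As $t$ increases, $\mathcal W_t$ exhausts the complement of $\mathcal C$.

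Fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$.

**Definition 2.1.** A test is *$t$-safe* if it rejects with probability at most $\alpha$ at every $\mu\in\mathcal W_t$. The *safe sample size* $r(t)$ is the infimum of those $\rho$ for which some $t$-safe test has power at least $1-\beta$ at every $\mu\in\mathcal C$ with $\|\mu\|^2\ge\rho$.

Since $\|\mu\|^2=n\|\theta\|^2$, the number $r(t)$ is the sample size needed for standardized effects of unit length. It is nondecreasing in $t$. Throughout, $\lesssim$ and $\asymp$ hide constants that depend only on $\alpha$ and $\beta$.

**Example 2.1.** Let $\mu_i$ be the effect of a treatment on the $i$th of $d$ outcomes, and let $\mathcal C=\mathbb R^d_+$. Then $p^2$ is the sum of the squared benefits and $q^2$ is the sum of the squared harms. A $1$-safe test is unlikely to endorse a treatment that, in this sense, does at least as much harm as good.

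The distance test (DT) statistics for the Type A and Type B Problems are
$$T=\|\Pi X\|^2,\qquad T'=\operatorname{dist}(X,\mathcal C)^2 .$$
The safe test of Davidov (2026) has the rejection region
$$\{T\ge c,\ T'<c'\}.\tag{1}$$
Its conventional calibration takes $c'$ to be the upper $\gamma$ quantile of $T'$ at $\mu=0$, and $c$ at most the upper $\alpha$ quantile of $T$. Let $r_{\rm DT}(t)\ge r(t)$ be the safe sample size when only tests of the form (1) are allowed, with arbitrary $c$ and $c'$.

**Theorem 2.1.** *Let $\mathcal C=\mathbb R^d_+$.*

*(a) For all $d\ge2$ and $t\ge0$ we have $r_{\rm DT}(t)\asymp\sqrt d+dt$.*

*(b) Use the conventional calibration with fixed $\alpha$ and $\gamma$. If $d\to\infty$ and $t\sqrt d\to\infty$, then the supremum over $\mathcal W_t$ of the rejection probability of (1) tends to one.*

Thus the certificate may be issued, and the null rejected, although the benefits make up a vanishing fraction of $\|\mu\|^2$. Many small positive coordinates lower $T'$ enough to conceal one large negative coordinate. This does not contradict pointwise safety, in which $d$ and $\theta$ are fixed.

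## 3 Optimal safe tests for positivity

In this section $\mathcal C=\mathbb R^d_+$.

### 3.1 The safe sample size

**Theorem 3.1.** *For all $d\ge2$,*
$$
r(t)\asymp
\begin{cases}
\sqrt d+d^{2/3}t^{1/3}+\dfrac{dt^3}{\log^3(e+dt^8)},& 0\le t\le1,\\[3mm]
\dfrac{dt}{\log^3(e+d)},& t\ge1 .
\end{cases}
$$

Table 1 lists the dominant terms.

**Table 1.** Order of the safe sample size for the orthant.

| Range of $t$ | Best test | Best test of the form (1) |
|---|---|---|
| $t\le d^{-1/2}$ | $\sqrt d$ | $\sqrt d$ |
| $d^{-1/2}\le t\le d^{-1/8}$ | $d^{2/3}t^{1/3}$ | $dt$ |
| $d^{-1/8}\le t\le1$ | $dt^3/\log^3(e+dt^8)$ | $dt$ |
| $t\ge1$ | $dt/\log^3d$ | $dt$ |

Safety costs only a constant factor exactly when $t\lesssim d^{-1/2}$, and only there is (1) rate optimal. At $t=d^{-1/8}$ the best test needs $d^{5/8}$ observations, while (1) needs $d^{7/8}$. For any fixed $t>0$, however small, every $t$-safe test needs a sample size that is nearly linear in $d$.

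### 3.2 Construction

The idea comes from the inequalities, valid for $a>0$,
$$x^3+ax^2+a^2x\ \ge\ 3ax^2\quad(x\ge0),\qquad x^3+ax^2+a^2x\ \le\ -ax^2\quad(x\le0).$$
This cubic rewards benefits and penalizes harms. However, it gives too much weight to a few large benefits, so its growth on the positive axis must be slowed.

For $b>0$ define the entire functions
$$F(z)=b^2\sin^4\sqrt{z/b},\qquad G(z)=\tfrac32\,b\,\{z^2-F(z)\}.$$
The function $G$ behaves like $x^3$ near zero and like $\frac32bx^2$ for large positive $x$. For $f\in\{F,G\}$ put $\hat f(y)=\mathbb Ef(y+iZ')$, where $Z'$ is standard normal. Then $\hat f(X_j)$ is a real, unbiased estimator of $f(\mu_j)$. Define
$$Q=\sum_j(X_j^2-1),\qquad B=\sum_j\hat F(X_j),\qquad S=\sum_j\hat G(X_j)+aQ+a^2\sum_jX_j .$$
Very negative coordinates are screened out by the event
$$\mathcal E=\{\min_jX_j\ge-M\},\qquad M^2=4\log d+2\log\frac4{\min(\alpha,\beta)} .$$

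Two tests suffice for Theorem 3.1. Below, $K_1$ and $\kappa$ are large constants depending only on $\alpha$ and $\beta$.

**Test I**, for $d^{-1/2}\le t\le1/32$. Put
$$D=dt^8,\qquad b=D^{-1/6}+\Big\{\frac{K_1}{\log(e+D)}\Big\}^{3/2},\qquad a=48bt .$$
Reject if $\mathcal E$ occurs and $S\ge\kappa a^3dt$.

**Test II**, for $t\ge1$. Put $b=\{K_1/\log(e+d)\}^{3/2}$. Reject if $\mathcal E$ occurs, $B\le\kappa db^2$ and $Q\ge4\kappa(1+t)db^2$.

**Remark 3.1.** Because of the screen, both tests are also safe in the pointwise sense. In Test II the event $\mathcal E\cap\{B\le\kappa db^2\}$ serves as the certificate. It detects violations with $q^2$ of order $d/\log^3d$, the order of the lower bound of Blanchard et al. (2018).

### 3.3 The exact constant in the second regime

Let $z_\alpha$ denote the upper $\alpha$ quantile of the standard normal distribution.

**Theorem 3.2.** *If $d\to\infty$, $t\sqrt d\to\infty$ and $dt^8\to0$, then*
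$$r(t)=(1+o(1))\Big\{\tfrac38\,(z_\alpha+z_\beta)^2\,d^2\,t\Big\}^{1/3}.$$

For $\alpha=0.05$ and $\beta=0.2$ the leading term is about $1.32\,d^{2/3}t^{1/3}$. The bound is attained by tests based on $\mathcal E$ and $S$ with $b\to\infty$. In that limit $\hat G(y)\to y^3-3y$, so $S$ is essentially a sample skewness with small linear and quadratic corrections.

## 4 Other order restrictions

Let $s=\mathbb E\|\Pi Z\|^2$, with $Z\sim\mathcal N_d(0,I)$, be the statistical dimension of $\mathcal C$. For the orthant $s=d/2$. Cones with $s$ close to $0$ or to $d$ behave quite differently.

**Theorem 4.1.** *Let $\mathcal C\neq\{0\}$ be a closed convex cone in $\mathbb R^d$.*

*(a) If $(1+s)(1+t)^2\le t\sqrt d$, then $r(t)\asymp r_{\rm DT}(t)\asymp t\sqrt d$.*

*(b) For every $t\ge0$ we have $r(t)\lesssim\sqrt d+(1+t)(1+d-s)$.*

Consider a one-way layout with $d+1$ groups of equal size and known variance.

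**Example 4.1 (simple and umbrella orders).** The cone of nondecreasing vectors in $\mathbb R^m$ has statistical dimension $\sum_{j\le m}1/j$ (Amelunxen et al. 2014). An umbrella cone with a given peak lies in a product of two monotone cones. Hence $s\lesssim\log d$ for both orders. Part (a) gives, for a universal constant $K$,
$$r(t)\asymp t\sqrt d\qquad\text{when}\qquad \frac{K\log d}{\sqrt d}\le t\le\frac{\sqrt d}{K\log d}.$$
Here the form (1) is rate optimal once it is recalibrated. But for fixed $t>0$, the $\sqrt{\log d}$ rate of the simple order is replaced by $\sqrt d$, the rate of the unrestricted chi-square test.

**Example 4.2 (tree order).** Lowering the control mean to the smallest treatment mean, if necessary, moves any vector into the cone. Thus $d-s\le\mathbb E(Z_0-\min_jZ_j)_+^2\lesssim\log d$. The proof of Lemma A.1(b), applied to the treatment means, gives $r(0)\gtrsim\sqrt d$. Consequently $r(t)\asymp\sqrt d$ for all $t\le\sqrt d/\log d$, and in this range safety costs only a constant factor.

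## 5 Summary and discussion

Pointwise safety can be added to any test at little cost. The cost of uniform safety depends on the cone. For fixed $t>0$ and growing $d$, it is a constant factor for the tree order. For the simple order it removes the gain in rate over unrestricted testing. For the orthant it raises the sample size from $\sqrt d$ to $d/\log^3d$, and the optimal rate cannot be reached by any calibration of the two distance tests.

Our results assume normality and a known covariance, and those for the orthant also assume independent coordinates. The constants in Tests I and II have not been optimized. Correlated outcomes, and the exact constants outside the range of Theorem 3.2, remain to be studied.

## Appendix A: Proofs

Write $X=\mu+Z$. We use the Gaussian Poincaré inequality, $\operatorname{Var}f(X)\le\mathbb E\|\nabla f(X)\|^2$. The statistic $Q$ has mean $\|\mu\|^2$ and variance $2d+4\|\mu\|^2$. Hence, for $\kappa\ge1$ and $\rho\gtrsim\kappa\sqrt d$, Chebyshev's inequality gives
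$$\mathbb P(Q<\rho/2)\lesssim\kappa^{-1}\ \text{ if }\|\mu\|^2\ge\rho,\qquad \mathbb P(Q\ge\rho/2)\lesssim\kappa^{-1}\ \text{ if }\|\mu\|^2\le\rho/4.\tag{2}$$
Put $\eta=(1-\alpha-\beta)/4$.

**Lemma A.1.** *(a) Let $P_0,P_1$ be the laws of $X$ under priors $\pi_0,\pi_1$ on $\mu$. Suppose that*
$$\pi_0(\mathcal W_t)\ge1-\eta,\qquad \pi_1(\mu\in\mathcal C,\ \|\mu\|^2\ge\rho)\ge1-\eta,\qquad \mathrm{TV}(P_0,P_1)\le\eta .$$
*Then $r(t)\ge\rho$.*

*(b) For every cone, $r(t)\gtrsim1$. For the orthant, $r(t)\gtrsim\sqrt d+t$.*

*Proof.* (a) If $r(t)<\rho$, some test $\phi$ satisfies
$$1-\beta-\eta\le\mathbb E_1\phi\le\mathbb E_0\phi+\eta\le\alpha+2\eta,$$
which is impossible.

(b) Means at distance $\eta$ give laws within $\eta$ in total variation. Comparing $0$ with a point of $\mathcal C$ gives $r(t)\ge\eta^2$. For the orthant, comparing $\eta(\sqrt t,-1,0,\dots,0)\in\mathcal W_t$ with $\eta(\sqrt t,0,\dots,0)$ gives $r(t)\ge\eta^2t$.

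Finally, compare $\mu=0$ with independent Bernoulli$(\varepsilon/\sqrt d)$ coordinates. The chi-square divergence is $\{1+(e-1)\varepsilon^2/d\}^d-1$, which is small for small $\varepsilon$. Moreover $\|\mu\|^2\ge\varepsilon\sqrt d/2$ with probability tending to one. This gives $r(t)\gtrsim\sqrt d$ for large $d$, and bounded $d$ is covered by $r(t)\gtrsim1$. ∎

### Proof of Theorem 2.1

Let $g(x)=\mathbb E(x+Z)_+^2$ for scalar $Z$. Then $\mathbb ET=\sum g(\mu_j)$ and $\mathbb ET'=\sum g(-\mu_j)$. By the Poincaré inequality, $\operatorname{Var}T\le4\mathbb ET$ and $\operatorname{Var}T'\le4\mathbb ET'$.

The function $g$ is increasing and convex, with $g(x)+g(-x)=1+x^2$, $g'(0)<1$ and $g''\le2$. Put $c_0=g'(-1)\in(0,1)$. For $x\ge0$,
$$\tfrac12+x^2+c_0\min(x,1)\le g(x)\le\tfrac12+x+x^2,\qquad g(-x)\le\tfrac12-c_0\min(x,1).$$
It follows that
$$\mathbb ET\le\tfrac d2+\sqrt d\,p+p^2,\qquad \mathbb ET'\ge\max\{q^2,\ \tfrac d2+q^2-\sqrt d\,p\}.$$
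Write $t_1=\min(t,1)$.

*Upper bound.* Let $V=\sqrt d+dt$, $c'=d/2+\kappa\sqrt d$ and $c=d/2+16\kappa V$. On $\mathcal C$ we have $\mathbb ET'\le d/2$ and $\mathbb ET\ge d/2+\|\mu\|^2$. So the power is $1-O(1/\kappa)$ when $\|\mu\|^2\ge32\kappa V$.

On $\mathcal W_t$ we have $\mathbb ET'\ge d/2+(q^2-dt_1)/2$. If $q^2\ge dt_1+4\kappa\sqrt d$, then $\mathbb P(T'<c')\lesssim1/\kappa$. Otherwise $p^2\le dtt_1+4\kappa t\sqrt d$, which gives
$$\sqrt d\,p\le dt+\sqrt\kappa\,V,\qquad p^2\le5\kappa\,dt .$$
Then $\mathbb ET\le d/2+8\kappa V$, and $\mathbb P(T\ge c)\lesssim1/\kappa$. Taking $\kappa$ large gives $r_{\rm DT}(t)\lesssim V$.

*Part (b).* Put $\varepsilon=c_0/2$ and $\mu_0=(-q,m,\dots,m)$, where $q^2=\varepsilon^2(d-1)t_1$ and $m=\varepsilon\sqrt{tt_1}$. Then $\mu_0\in\mathcal W_t$, and at $\mu_0$
$$\mathbb ET'\le\tfrac{d+1}2-\varepsilon^2(d-1)t_1,\qquad \mathbb ET\ge(d-1)(\tfrac12+\varepsilon^2t).$$
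Hence, with probability tending to one as $\min(d,t\sqrt d)\to\infty$,
$$T'\le d/2-\varepsilon^2dt_1/2,\qquad T\ge d/2+\varepsilon^2dt/2.\tag{3}$$
The quantiles of $T$ and $T'$ at $\mu=0$ are $d/2+O(\sqrt d)$, whereas $dt_1/\sqrt d\to\infty$. This proves (b).

*Lower bound.* Suppose that (1) has power $1-\beta$ at $(\sqrt\rho,0,\dots,0)$. At this point $\mathbb ET\le(d+1)/2+\rho$ and $(d-1)/2\le\mathbb ET'\le d/2$. Chebyshev's inequality forces
$$c'\ge d/2-O(\sqrt d),\qquad c\le d/2+2\rho+O(\sqrt d).$$
If $\rho\le\varepsilon^2dt/8$ and $\min(d,t\sqrt d)$ is large, then (3) shows that the test is not $t$-safe. If $\min(d,t\sqrt d)$ is bounded, then $\sqrt d+dt\lesssim\sqrt d+t$, and Lemma A.1(b) applies. ∎

### Properties of the statistics

**Lemma A.2.** *(a) We have $0\le F(x)\le b^2$ for $x\ge0$, and $F(x)\ge x^2$ for $x\le0$.*

*(b) We have $G(x)\le x^3$ for $x\le0$, and $x^2\min(x,b)\lesssim G(x)\le\frac32bx^2$ for $x\ge0$. Also $G(x)/x^3\to1$ as $x/b\to0$.*

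*(c) Let $\Lambda(z)=\exp\{4|\operatorname{Im}\sqrt{z/b}|\}$. For complex $z$,*
$$|F'(z)|\le2b\Lambda(z),\qquad |G'(z)|\lesssim|z|\min(|z|,b)\Lambda(z),\qquad |G'(z)-3z^2|\lesssim|z|^3\Lambda(z)/b.$$

*Proof.* By scaling, assume $b=1$. Near zero, $F(z)=z^2-\frac23z^3+O(z^4)$. For $y\ge0$,
$$F(-y)=\sinh^4\sqrt y\ge y^2(1+y/6)^4\ge y^2+\tfrac23y^3 .$$
On $(0,\infty)$ the function $G(x)/x^2=\frac32\{1-(\sin\sqrt x/\sqrt x)^4\}$ is positive and continuous. It is equivalent to $x$ at zero and tends to $3/2$ at infinity. This proves (a) and (b).

With $u=\sqrt z$ we have $F'(z)=2\sin^3u\cos u/u$. Each of $|\sin u|$, $|\cos u|$ and $|\sin u/u|$ is at most $e^{|\operatorname{Im}u|}$, which gives the bound on $F'$. The bounds on $G'$ follow from it when $|z|\ge1$, and from the power series when $|z|\le1$. ∎

Put $\ell=\log(e+d)$ and $b_0=(K_1/\ell)^{3/2}$. Since $M\lesssim\sqrt\ell$, we can fix $K_1\ge96$ so large that
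$$12\,b^{-2/3}\le\ell/8\quad\text{and}\quad 8\sqrt{2M/b}\le\ell/8\qquad\text{for all } b\ge b_0.\tag{4}$$
On $\mathcal C$ the screen $\mathcal E$ fails with probability at most $\beta/(4d)$. If $\min_j\mu_j<-2M$, then $\mathbb P(\mathcal E)\le\alpha$. **In verifying safety we may therefore assume that $\min_j\mu_j\ge-2M$.**

Let $\mathrm{He}_3(y)=y^3-3y$ and $\Gamma=\exp(12b^{-2/3})$.

**Lemma A.3.** *For $f\in\{F,G\}$ we have $\mathbb E\hat f(x+Z)=f(x)$. If $b\ge b_0$ and $x\ge-2M$, then*
$$\operatorname{Var}\hat F(x+Z)\lesssim b^2d^{1/4},\qquad \operatorname{Var}\hat G(x+Z)\lesssim\Gamma+(b\Gamma+d^{1/3})|G(x)|.$$
*If in addition $b\ge1$, then*
$$\operatorname{Var}\{\hat G(x+Z)-\mathrm{He}_3(Z)\}\lesssim b^{-2}+x^2+(b+d^{1/3})|G(x)|.$$

*Proof.* The variable $\zeta=Z+iZ'$ is rotation invariant, so the mean value property gives $\mathbb Ef(x+\zeta)=f(x)$. The Poincaré and Jensen inequalities give
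$$\operatorname{Var}\hat f(x+Z)\le\mathbb E|f'(x+\zeta)|^2 .$$
For complex $w$,
$$|\operatorname{Im}\sqrt w|^2=(|w|-\operatorname{Re}w)/2\le\operatorname{dist}(w,\mathbb R_+).$$
By Young's inequality, $8\sqrt{|\zeta|/b}\le|\zeta|^2/4+12b^{-2/3}$. Writing $x_-=\max(-x,0)$, we obtain
$$\Lambda(x+\zeta)^2\le\Gamma\,e^{8\sqrt{x_-/b}}\,e^{|\zeta|^2/4}.\tag{5}$$
The last factor is integrable against any polynomial in $|\zeta|$. The bound for $\hat F$ now follows from (4) and Lemma A.2(c).

The function $h(u)=u\min(u,b)$ satisfies $h(|x+\zeta|)\le4h(|x|)+4|\zeta|^2$. By Lemma A.2(b), $h(|x|)^2\lesssim b|G(x)|$. Therefore
$$\operatorname{Var}\hat G(x+Z)\lesssim\Gamma e^{8\sqrt{x_-/b}}\{1+b|G(x)|\}.$$
For $x\ge-b$ this gives the claim. For $-2M\le x<-b$ we have $|G(x)|\ge b^3$ and $b_0\le b\le2M$. By (4), the right side is then at most $e^{\ell/4}(b^{-3}+b)|G(x)|\lesssim d^{1/3}|G(x)|$.

For $|x|>1$ the last claim follows from the previous one, because $\operatorname{Var}\mathrm{He}_3(Z)=6$. For $|x|\le1$, note that $\mathrm{He}_3(y)=\mathbb E(y+iZ')^3$. The variance is thus at most $\mathbb E|G'(x+\zeta)-3\zeta^2|^2$, and
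$$|G'(x+\zeta)-3\zeta^2|\lesssim(1+|\zeta|)^3\Lambda(x+\zeta)/b+|x|(1+|\zeta|).$$
Now apply (5). ∎

Put $A=\sum_j|G(\mu_j)|$ and $\Delta=A+a\|\mu\|^2$.

**Lemma A.4.** *Let $0<\varepsilon<1/4$ and $t>0$.*

*(a) If $(3b+2a)t\le\varepsilon a$, then on $\mathcal W_t$*
$$\mathbb ES\le\frac{a^3dt}{4(1-4\varepsilon)}-\varepsilon\Delta .$$

*(b) On $\mathcal C$ we have $\mathbb ES\ge\Delta$. If $a/b$ is small enough in terms of $\varepsilon$, then also $\mathbb ES\ge(3-3\varepsilon)a\|\mu\|^2+\varepsilon\Delta$ on $\mathcal C$.*

*Proof.* (a) We have $\mathbb ES+\varepsilon\Delta=\sum_jJ(\mu_j)$, where
$$J(x)=G(x)+\varepsilon|G(x)|+(1+\varepsilon)ax^2+a^2x .$$
For $y\ge0$, Lemma A.2(b) and the arithmetic–geometric mean inequality give
$$J(-y)\le-(1-\varepsilon)y^3-a^2y+(1+\varepsilon)ay^2\le-(1-3\varepsilon)ay^2 .$$
On the positive side,
$$J(y)\le(3b+2a)y^2+a^2y\le(\varepsilon a/t)y^2+a^2y .$$
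Summing, and using $q^2\ge p^2/t$, we get
$$\sum_jJ(\mu_j)\le-(1-4\varepsilon)(a/t)p^2+a^2\sqrt d\,p .$$
Maximizing over $p$ proves (a).

(b) The first claim is immediate. For the second it suffices to show that
$$(1-\varepsilon)G(x)+a^2x\ge2(1-\varepsilon)ax^2\qquad(x\ge0).$$
Choose $c_1\in(0,1)$ such that $G(x)\ge(1-\varepsilon)x^3$ on $[0,c_1b]$. On this interval the arithmetic–geometric mean inequality applies. Beyond it, $G(x)\gtrsim c_1bx^2$, so $G(x)\ge2ax^2$ when $a/b$ is small. ∎

### Proof of Theorem 3.1: upper bound

By monotonicity in $t$, it is enough to analyze Tests I and II in their stated ranges. Indeed, for $1/32\le t\le1$ the claimed rate has the same order as at $t=1$. For $t\le d^{-1/2}$ it has the same order as at $t=d^{-1/2}$.

*Test I.* Here $b\ge b_0$ and $\Gamma\le(e+D)^{1/8}$. Since $d^{-1/2}\le t\le1$, we also have
$$b\lesssim\sqrt d,\qquad a\lesssim d^{-1/6}t^{-1/3}+t\lesssim1 .$$
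Put $V=a^3dt=48^3\sqrt{dD}\,b^3$. Then
$$V\gtrsim\sqrt d\,\Big\{1+\frac{\sqrt D}{\log^{9/2}(e+D)}\Big\}\gtrsim\sqrt d\,\Gamma .$$
Lemma A.3 gives
$$\operatorname{Var}S\lesssim d\Gamma+(b\Gamma+d^{1/3})A+a^2(d+\|\mu\|^2)+a^4d\lesssim V^2+V\Delta .$$

Lemma A.4(a) applies with $\varepsilon=1/8$, so $\mathbb ES\le V/2-\Delta/8$ on $\mathcal W_t$. There, for $\kappa\ge1$,
$$\mathbb P(S\ge\kappa V)\lesssim\frac{V^2+V\Delta}{(\kappa V+\Delta)^2}\lesssim\frac1\kappa .$$
If $\mu\in\mathcal C$ and $a\|\mu\|^2\ge2\kappa V$, then $\mathbb ES\ge\Delta\ge2\kappa V$. In the same way, $\mathbb P(S<\kappa V)\lesssim1/\kappa$. For large $\kappa$ we conclude that
$$r(t)\le2\kappa V/a\asymp dt^3b^2\asymp d^{2/3}t^{1/3}+\frac{dt^3}{\log^3(e+D)}.$$

*Test II.* Put $V=db_0^2\asymp d/\ell^3$ and $\rho=8\kappa(1+t)V$. By Lemma A.3, $\operatorname{Var}B\lesssim d^{5/4}b_0^2\lesssim V^2$. By Lemma A.2(a), $\mathbb EB\ge q^2$ always, and $\mathbb EB\le V$ on $\mathcal C$.

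If $\mu\in\mathcal C$ and $\|\mu\|^2\ge\rho$, then by (2) the conditions on $B$ and $Q$ both hold with probability $1-O(1/\kappa)$.

Now let $\mu\in\mathcal W_t$. If $\|\mu\|^2\le\rho/4$, then (2) bounds the rejection probability by $O(1/\kappa)$. Otherwise $q^2\ge\|\mu\|^2/(1+t)\ge2\kappa V$, and $\mathbb P(B\le\kappa V)\lesssim1/\kappa^2$. Thus $r(t)\le\rho\asymp dt/\ell^3$ for large $\kappa$. ∎

### Proof of Theorem 3.1: lower bound

**Lemma A.5.** *Let $a>0$, $0<v\le1/4$ and $b=a/v$, and let $k\ge0$ be an integer. There are finitely supported probability measures $\nu_0$ on $\mathbb R$ and $\nu_1$ on $\mathbb R_+$ such that:*

*(a) $\nu_1\{0\}\ge\frac12$, $\nu_1\{a\}\ge v/8$, $\nu_0\{-a\}\ge v/10$ and $\int x_+^2\,d\nu_0\le8v^2a^2$;*

*(b) the differences $m_l=\int x^l\,d(\nu_1-\nu_0)$ vanish for $l\le k+2$, and $|m_l|\lesssim va^l+v^4(bk^2)^l$ for $l\ge3$.*

*Proof.* Take the $k+4$ nodes
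$$-a<0<va<a<b<4b<\dots<k^2b,$$
of which only the first four are present when $k=0$. Give the node $x$ a weight $w(x)$ proportional to $1/\prod_{x'\ne x}|x-x'|$, scaled so that $w(0)=1$. Assign the nodes alternately to $\nu_0$ and $\nu_1$, starting with $\nu_0$.

The divided difference on these nodes annihilates polynomials of degree at most $k+2$. So the two measures have the same total mass $N$ and the same moments up to that order. Divide both by $N$.

Let $\omega(x)=\prod_{j\le k}\{1-x/(j^2b)\}$. For $|x|\le a$ it lies in $[1-\pi^2/24,\ e^{\pi^2/24}]\subset[\frac12,2]$. Direct computation gives
$$w(\pm a)=\frac{v}{2(1\mp v)\,\omega(\pm a)},\qquad w(va)=\frac1{(1-v^2)\,\omega(va)}\le3,\tag{6}$$
and
$$w(j^2b)=\frac{2v^4\,(k!)^2}{(j^4-v^2)(j^2-v^2)(k-j)!\,(k+j)!}\le\frac{3v^4}{j^6}.$$
Summing the weights of $\nu_1$ shows that $1\le N\le2$. The three bounds on atoms follow. Furthermore,
$$\int x_+^2\,d\nu_0\le3v^2a^2+3v^4b^2\pi^2/6\le8v^2a^2 .$$
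The bound on $m_l$ follows by summing $w(x)|x|^l$ over the nodes. ∎

By Lemma A.1(b), we may assume that $d$ is large and $t\ge d^{-1/2}$.

*The case $t\le1$.* Set $v=\varepsilon t$ for a small constant $\varepsilon$. Let $\pi_i=\nu_i^{\otimes d}$ and $\rho=dva^2/20$.

Since $dv\ge\varepsilon\sqrt d$, binomial concentration shows that two events have probability tending to one: $\|\mu\|^2\ge\rho$ under $\pi_1$, and $q^2\ge\rho$ under $\pi_0$. By Markov's inequality, $\pi_0(p^2>t\rho)\le160\varepsilon$. The first two conditions of Lemma A.1(a) therefore hold when $\varepsilon$ is small and $d$ is large.

Let
$$f_i(y)=\int e^{xy-x^2/2}\,d\nu_i(x)$$
be the density of one coordinate of $X$ with respect to $\mathcal N(0,1)$. Then $f_1\ge\frac12$. By the Hermite expansion, the chi-square divergence for one coordinate satisfies
$$\chi^2=\mathbb E\frac{(f_0-f_1)^2(Z)}{f_1(Z)}\le2\sum_{l\ge k+3}\frac{m_l^2}{l!}.$$
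Since $\mathrm{TV}(P_0,P_1)^2\le e^{d\chi^2}-1$, it remains to make $d\chi^2$ small. We do this in two ways.

First take $k=0$ and $a=d^{-1/6}t^{-1/3}\le1$. Then $d\chi^2\lesssim dv^2a^6=\varepsilon^2$. Hence
$$r(t)\ge\rho\asymp d^{2/3}t^{1/3}.$$

Next take $k=\lceil\log(e+dt^8)\rceil$, $b=e^{-1}k^{-3/2}$ and $a=vb$. Now $|m_l|\lesssim v^4(bk^2)^l$, and for $l\ge k$
$$\frac{(bk^2)^{2l}}{l!}\le(eb^2k^3)^l=e^{-l}.$$
So $d\chi^2\lesssim dv^8e^{-k}\le\varepsilon^8$. Hence
$$r(t)\ge\rho\asymp\frac{dt^3}{\log^3(e+dt^8)}.$$

*The case $t\ge1$.* Use the last pair of priors with $t=1$ in dimension $d-1$, so that $\rho\asymp d/\ell^3$. Append to both the fixed coordinate $\sqrt{(t-1)\rho}$. The total variation distance is unchanged. With the same probabilities as before, $p^2\le t\rho\le tq^2$ under $\pi_0$, and $\|\mu\|^2\ge t\rho$ under $\pi_1$. Thus $r(t)\ge t\rho$. ∎

### Proof of Theorem 3.2

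Put $z=z_\alpha+z_\beta>0$. Define $a_*$ by $a_*^3dt=2z\sqrt{6d}$, and let
$$r_*=a_*^2dt/4=(3z^2d^2t/8)^{1/3}.$$
The assumptions give $t\to0$, $a_*\to0$ and $a_*/t\to\infty$. They also show that $1/a_*$ and $a_*/t$ are $o(\sqrt d)$.

*Upper bound.* Fix $\lambda>1$ and $\varepsilon\in(0,1/4)$. Take $a=\lambda a_*$ and $b=\sqrt{a/t}$. Then $b\to\infty$ and $b=o(\sqrt d)$. Both parts of Lemma A.4 apply for large $d$. Write
$$S=\mathbb ES+\sqrt{6d}\,Y+U,\qquad Y=\frac1{\sqrt{6d}}\sum_j\mathrm{He}_3(Z_j).$$
The law of $Y$ does not depend on $\mu$ and converges to $\mathcal N(0,1)$. The remainder $U$ has mean zero. By Lemma A.3, uniformly over $\min_j\mu_j\ge-2M$,
$$\operatorname{Var}U\lesssim d/b^2+\|\mu\|^2+(b+d^{1/3})A+a^2d=o(d)+o(\sqrt d)\,\Delta .$$
Therefore $|U|\le\varepsilon(\Delta+\sqrt{6d})$ with probability tending to one, uniformly.

Reject if $\mathcal E$ occurs and
$$S\ge\frac{a^3dt}{4(1-4\varepsilon)}+(z_\alpha+2\varepsilon)\sqrt{6d}.$$
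Outside the exceptional event, rejection at $\mu\in\mathcal W_t$ requires $Y\ge z_\alpha+\varepsilon$. So the test is $t$-safe for large $d$.

Now let $\mu\in\mathcal C$ with $\|\mu\|^2\ge\lambda^2r_*=a^2dt/4$. Outside events of vanishing probability, the test rejects whenever
$$Y\ge z_\alpha+3\varepsilon-\frac{\lambda^3z}2\Big(3-3\varepsilon-\frac1{1-4\varepsilon}\Big).$$
As $\varepsilon\to0$ the right side tends to $z_\alpha-\lambda^3z<-z_\beta$. Choosing $\varepsilon$ small gives $\limsup r(t)/r_*\le\lambda^2$.

*Lower bound.* Fix $\lambda\in(0,1)$. Use Lemma A.5 with $k=0$, $a=\lambda a_*$ and $v=\lambda t/2$. By (6),
$$\nu_1\{a\}\sim\nu_0\{-a\}\sim v/2,\qquad m_3\sim va^3 .$$
Under $\nu_0^{\otimes d}$ we have $q^2=(1+o_P(1))\,dva^2/2$ and $p^2\le dv^2a^2=\lambda t\,dva^2/2$. Thus $\mu\in\mathcal W_t$ with probability tending to one. Under $\nu_1^{\otimes d}$ we have $\|\mu\|^2=(1+o_P(1))\lambda^3r_*$.

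Both measures are supported in $[-a,a]$, so $f_0\to1$ pointwise and $e^{-|y|-1}\le f_0(y)\le e^{|y|}$ for large $d$. Their first two moments agree. Taylor's theorem applied to $x\mapsto e^{xy-x^2/2}$ gives
$$|f_1(y)-f_0(y)-m_3\mathrm{He}_3(y)/6|\lesssim va^4e^{2|y|}.$$
Put $\xi=f_1/f_0-1$ and $\sigma=\lambda^4z$. Then $\sqrt d\,\xi(y)\to\sigma\,\mathrm{He}_3(y)/\sqrt6$ and $|\sqrt d\,\xi(y)|\lesssim e^{3|y|}$. Under $P_0$ we have $\mathbb E\xi(X_1)=0$, and dominated convergence yields
$$d\,\mathbb E\xi(X_1)^2\to\sigma^2,\qquad d\,\mathbb E|\xi(X_1)|^3\to0 .$$
By Lyapunov's theorem and a Taylor expansion, the log likelihood ratio $\sum_j\log\{1+\xi(X_j)\}$ converges under $P_0$ to $\mathcal N(-\sigma^2/2,\sigma^2)$. By Le Cam's third lemma (van der Vaart 1998, Chapter 6), it converges under $P_1$ to $\mathcal N(\sigma^2/2,\sigma^2)$.

A $t$-safe test has size at most $\alpha+o(1)$ under $P_0$. By the Neyman–Pearson lemma, its power under $P_1$ is at most $\Phi(\sigma-z_\alpha)+o(1)$, where $\Phi$ is the standard normal distribution function. Since $\Phi(\sigma-z_\alpha)<1-\beta$, we get $\liminf r(t)/r_*\ge\lambda^3$. Letting $\lambda\to1$ in both bounds completes the proof. ∎

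### Proof of Theorem 4.1

The maps $x\mapsto\|\Pi x\|$ and $x\mapsto\operatorname{dist}(x,\mathcal C)$ are support functions, and hence subadditive.

(a) Put $h=\sqrt{1+s}$. The assumption implies
$$h^2\le t\sqrt d,\qquad h^2(1+t)\le\sqrt d .$$
Fix $\kappa\ge1$ so large that, for any given unit vector $u$, the bounds
$$\|\Pi Z\|\le\kappa h,\qquad \big|\|Z\|^2-d\big|\le\kappa\sqrt d,\qquad |\langle u,Z\rangle|\le\kappa\tag{7}$$
hold together with probability at least $1-\min(\alpha,\beta,\eta)$.

*Upper bound.* Use (1) with $c=\lambda t\sqrt d$ and $c'=d+2\kappa\sqrt d$, where $\lambda\ge4\kappa^2$ is a large constant. Assume (7) with $u=\mu/\|\mu\|$, taking any $u$ if $\mu=0$.

If $\mu\in\mathcal C$ and $\|\mu\|^2\ge4c$, then $T'\le\|Z\|^2<c'$ and $\sqrt T\ge\|\mu\|-\kappa\ge\sqrt c$. So the test rejects.

If $\mu\in\mathcal W_t$ and $T\ge c$, then $p\ge\sqrt c-\kappa h\ge\sqrt c/2$. Hence
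$$q^2\ge\lambda\sqrt d/4\ge\lambda h^2(1+t)/4 .$$
Using $T'=\|X\|^2-T$, $T\le(p+\kappa h)^2$ and $p\le\|\mu\|\le\sqrt{1+t}\,q$, we find for large $\lambda$
$$T'\ge d-\kappa\sqrt d+q^2-4\kappa h\sqrt{1+t}\,q-\kappa^2h^2\ge d-\kappa\sqrt d+q^2/2\ge c'.$$
So the test does not reject. Thus $r_{\rm DT}(t)\le4c$.

*Lower bound.* Since $t\le\sqrt d$, bounded $d$ is covered by Lemma A.1(b). Let $u\in\mathcal C$ be a unit vector, and put $\sigma^2=\varepsilon/\sqrt d$ and $\rho=t\sigma^2d/16$. Compare the fixed mean $\sqrt\rho\,u$ with the random mean $\sqrt\rho\,u+\sigma\tilde Z$, where $\tilde Z$ is an independent copy of $Z$.

The Kullback–Leibler divergence of the mixture from the fixed-mean law is at most $d\sigma^4/4=\varepsilon^2/4$. By Pinsker's inequality, the total variation distance is at most $\eta$ for small $\varepsilon$. When $\tilde Z$ satisfies (7) and $d$ is large, the random mean has
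$$p\le\sqrt\rho+\kappa\sigma h\le\sigma\sqrt{td}/2$$
and
$$q^2=\|\mu\|^2-p^2\ge\sigma^2\{d/2-\kappa h\sqrt{td}-\kappa^2h^2\}\ge\sigma^2d/4 .$$
It therefore lies in $\mathcal W_t$. Lemma A.1(a) gives $r(t)\ge\rho\asymp t\sqrt d$.

(b) Put $h=\sqrt{1+d-s}$ and $\rho=\kappa\sqrt d+16\kappa^2(1+t)h^2$. Reject if $Q\ge\rho/2$ and $T'<\kappa^2h^2$. Since $\mathbb E\operatorname{dist}(Z,\mathcal C)^2=d-s$, both $\operatorname{dist}(Z,\mathcal C)$ and $\operatorname{dist}(-Z,\mathcal C)$ are less than $\kappa h$ with probability at least $1-2/\kappa^2$.

On this event, $\mu\in\mathcal C$ implies $T'<\kappa^2h^2$. If instead $\mu\in\mathcal W_t$ and $\|\mu\|^2>\rho/4$, then $q\ge2\kappa h$, and
$$\sqrt{T'}\ge q-\operatorname{dist}(-Z,\mathcal C)>\kappa h .$$
Together with (2), this gives $r(t)\le\rho$ for large $\kappa$. ∎
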